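\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bDel}{\boldsymbol{\Delta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\hM}{\widehat{\mathbf{M}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\av}[1]{\left\|#1\right\|_{\mathrm{av}}}

\title{Minimax-Optimal One-Bit Matrix Completion\\ with Differential Privacy}
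\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-bit matrix completion estimates users' preferences from a small number of binary ratings, and publishing the estimate can expose those ratings. Li, Wei, Huang, Mao and Wang showed that flipping the ratings at random gives $\epsilon$-differential privacy with mean squared error of order $\epsilon^{-1}\sqrt{rd/n}$ for $\epsilon\le1$. Here $r$ is the rank, $d$ is the number of rows plus columns, and $n$ is the expected number of ratings. In this paper, we determine the smallest possible error. For a fixed noise model and entry bound, it is of order $\min\{1,rd/(n\epsilon)\}$ for matrices of rank $r$, and the square root of this quantity on the corresponding nuclear-norm ball. A single polynomial-time algorithm attains both rates, with no logarithmic factor and no incoherence assumption. It satisfies pure differential privacy, also hides whether an entry was rated, and does not need to know the rank. The matching lower bounds hold even under approximate differential privacy.
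\end{abstract}

\section{Introduction}
Recommendation systems often receive feedback in binary form: a user likes an item or does not. Each user rates few items, so the system has to infer the missing preferences from the ratings of other users. One-bit matrix completion~\cite{davenport} models this task by a $d_1\times d_2$ preference matrix of small rank $r$, of which about $n$ entries are seen through noisy signs.

A published estimate of this matrix carries information about individual ratings. Differential privacy (DP)~\cite{dwork} limits that information. Li~{\it et al.}~\cite{li} introduced DP to one-bit matrix completion, with a single rating as the protected unit and a trusted server. Their main recovery guarantee~\cite[Theorem 1]{li} concerns input perturbation, in which every rating is flipped with probability $1/(1+e^\epsilon)$ before the likelihood is maximized. With $d=d_1+d_2$ and $\epsilon\le1$, it bounds the mean squared error by a multiple of $\sqrt{rd/(n\epsilon^2)}$.

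Input perturbation thus reduces the effective number of ratings from $n$ to $n\epsilon^2$, and no better estimator applied to the flipped ratings can undo this loss. We show that a trusted server can retain an effective number $n\epsilon$, and no more. Table~\ref{tab} lists the resulting rates. In particular, reaching error $\xi$ at rank $r$ takes on the order of $rd/(\epsilon\xi)$ ratings, where the bound of~\cite{li} asks for $rd/(\epsilon\xi)^2$.

\begin{table}[h]
\centering
\renewcommand\arraystretch{1.3}
\caption{Order of the mean squared error for $\epsilon\le1$. All rates are capped at a constant.}
\label{tab}
\begin{tabular}{lcc}
\toprule
 & Rank $r$ & Nuclear-norm ball\\
\midrule
Upper bound of \cite[Theorem 1]{li} & $\sqrt{rd/(n\epsilon^2)}$ & $\sqrt{rd/(n\epsilon^2)}$\\
Lower bound after input perturbation & $rd/(n\epsilon^2)$ & $\sqrt{rd/(n\epsilon^2)}$\\
Our algorithm & $rd/(n\epsilon)$ & $\sqrt{rd/(n\epsilon)}$\\
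Lower bound for all private algorithms & $rd/(n\epsilon)$ & $\sqrt{rd/(n\epsilon)}$\\
\bottomrule
\end{tabular}
\end{table}

Our algorithm is built on the sketch-and-decode framework of Chen, Sridharan and Steurer~\cite{css}, which privately samples a short linear sketch of a near-optimal point of a convex program and then decodes it. The cost of privacy grows with the length of the sketch, so the optimal rate requires a length of order $rd$ however small the target error is. We achieve this with a penalized program whose near-minimizers are all close to the true matrix in nuclear norm. The same property lets us choose the length privately.

Our contributions are the following.
\begin{itemize}
\item We give a polynomial-time $\epsilon$-DP algorithm with an error bound for every bounded matrix, in terms of an effective rank (Theorem~\ref{upper}). It holds for every sample size and allows unknown, non-uniform sampling probabilities.
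\item We prove a lower bound for all $(\epsilon,\delta)$-DP algorithms (Theorem~\ref{lower}). It also shows that input perturbation is suboptimal.
\item We obtain the minimax rate, up to constants, on every Schatten ball between the rank constraint and the nuclear-norm constraint (Theorem~\ref{minimax}).
\end{itemize}

Section~\ref{related} reviews earlier work and Section~\ref{prelim} sets up the problem. Section~\ref{main} presents the algorithm and the theorems, and Section~\ref{conclusion} concludes. The proofs are in the appendices.

\section{Related Work}\label{related}
We discuss the non-private problem first, and then the work on privacy that we use or compare with.

\subsection{One-Bit Matrix Completion}
Davenport~{\it et al.}~\cite{davenport} formulated the problem and found the rate $\sqrt{rd/n}$ on the nuclear-norm ball. Cai and Zhou~\cite{cai} treated non-uniform sampling with a max-norm constraint. For matrices of rank $r$, Lafond~{\it et al.}~\cite{lafond} obtained the faster rate $rd\log(d)/n$ with a nuclear-norm penalty. For real-valued observations, Negahban and Wainwright~\cite{nw} gave rates on Schatten balls up to a logarithm, and Klopp~\cite{klopp} and Liu and Weng~\cite{liuweng} removed the logarithm for several low-rank estimators. Our way of avoiding it follows the study of sparse random graphs, where Feige and Ofek~\cite{fo} set aside a few exceptional vertices and Le~{\it et al.}~\cite{llv} combined this idea with Grothendieck-type arguments.

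\subsection{Differential Privacy}
Li~{\it et al.}~\cite{li} proposed input, objective, gradient and output perturbation for the one-bit problem and gave no lower bound. We compare with their guarantees in Section~\ref{tradeoff}. Hardt and Roth~\cite{hr} and d'Orsi and Novikov~\cite{dn} studied private low-rank approximation with errors governed by coherence. Jain~{\it et al.}~\cite{jain} and Chien~{\it et al.}~\cite{chien} studied matrix completion under user-level joint DP. That notion protects a whole row but lets each user's prediction depend freely on that user's data, so it is not comparable with the one considered here.

McSherry and Talwar~\cite{mt} introduced the exponential mechanism. Bassily~{\it et al.}~\cite{bst} implemented it for convex losses with the grid walk of Applegate and Kannan~\cite{ak}. Kasiviswanathan and Jin~\cite{kj} combined private optimization with random projection and lifting. The closest work in method is that of Chen~{\it et al.}~\cite{css}. Running the exponential mechanism on a linear sketch of a convex relaxation and decoding by low-rank recovery is their framework, and they too implement it by a walk on a grid. They apply it to two-community block models, MaxCut, mean estimation and query release; matrix completion is not among their applications. Our selection step uses the random repetition technique of Liu and Talwar~\cite{lt}, in the form developed in~\cite{ps,cohen}. Our lower bound uses the coupling approach to Assouad's method of Acharya~{\it et al.}~\cite{asz}.

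\section{Preliminaries}\label{prelim}
This section fixes the notation, the observation model and the privacy requirement.

\subsection{Notations}
We write $[d]=\{1,\dots,d\}$, $d=d_1+d_2$ and $N=d_1d_2$. A matrix $\bX$ has nonzero singular values $\sigma_i(\bX)$. Its nuclear, Frobenius, operator and entrywise maximum norms are $\|\bX\|_*$, $\|\bX\|_F$, $\|\bX\|_{\mathrm{op}}$ and $\|\bX\|_\infty$. For $\bz\in\mathbb{R}^m$, let $\av{\bz}=m^{-1}\sum_a|z_a|$. The letter $C$ denotes an absolute constant that may change from line to line, and $C_0,C_1$ are fixed absolute constants.

\subsection{One-Bit Matrix Completion}
The unknown matrix $\bM$ lies in $\cB=\{\bX\in\mathbb{R}^{d_1\times d_2}:\|\bX\|_\infty\le\alpha\}$. The data matrix $\bY$ has independent entries
\[
\bY_{ij}=\begin{cases}
+1&\text{with probability } p_{ij}\,h(\bM_{ij}),\\
-1&\text{with probability } p_{ij}\,(1-h(\bM_{ij})),\\
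0&\text{with probability } 1-p_{ij},
\end{cases}
\]
where $0$ means that the entry is not observed. We put $p=n/N$ and assume $p\le p_{ij}\le\nu p$. The algorithm knows $n$ and $\nu$, but not the $p_{ij}$. The case $\nu=1$ is the uniform sampling model of~\cite{davenport}, on which~\cite{li} is based.

The known link $h:[-\alpha,\alpha]\to[0,1]$ is differentiable with $h'\ge\kappa>0$, which forces $2\alpha\kappa\le1$. Both the logistic and the Gaussian noise model satisfy this assumption.

For an integer $1\le r\le\min\{d_1,d_2\}$ and $0\le q\le1$, define the Schatten ball
\[
\cK_q(r)=\Big\{\bM\in\cB:\ \sum_i\sigma_i(\bM)^q\le r\,(\alpha^2N/r)^{q/2}\Big\}.
\]
Thus $\cK_0(r)$ consists of the matrices in $\cB$ of rank at most $r$. The class $\cK_1(r)$ is given by $\|\bM\|_*\le\alpha\sqrt{rd_1d_2}$ and is the constraint set of~\cite{davenport,li}.

\subsection{Differential Privacy}
\begin{definition}[Differential Privacy]
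An algorithm $\mathcal{A}$ is $(\epsilon,\delta)$-DP if
\[
\Prob(\mathcal{A}(\bY)\in S)\le e^\epsilon\,\Prob(\mathcal{A}(\bY')\in S)+\delta
\]
for all events $S$ and all $\bY,\bY'\in\{-1,0,1\}^{d_1\times d_2}$ that differ in one entry. It is $\epsilon$-DP if $\delta=0$. It is $(\epsilon,\delta)$-DP \emph{for signs} if the inequality is required only when that entry changes between $+1$ and $-1$.
\end{definition}

The input perturbation of~\cite{li} is private for signs. We prove the upper bound for the stronger notion and the lower bound for the weaker one. We use the standard facts that post-processing preserves privacy and that privacy parameters add under composition.

\section{Optimal Privacy-preserving One-Bit Matrix Completion}\label{main}
We first describe the algorithm and its guarantee. We then give the lower bound and the resulting trade-off between privacy and accuracy.

\subsection{Private Sketch Perturbation}\label{algsec}
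The error per unit of rank, and the corresponding threshold for singular values, are
\begin{equation}\label{rho}
\rho=\frac dn\left(\frac{\nu}{\kappa^2}+\frac{\alpha}{\kappa\epsilon}\right),\qquad \theta=\sqrt{N\rho}.
\end{equation}
We also set $\epsilon_0=\epsilon/(1+2\epsilon)$ and $\eta=\epsilon_0/100$.

We measure the fit to the data by the matching loss of $h$~\cite{ahw},
\[
\ell(x,y)=|y|\int_0^x\big(h(t)-\mathbf{1}\{y=1\}\big)\,\mathrm{d}t,\qquad
\cL_{\bY}(\bX)=\sum_{i,j}\ell(\bX_{ij},\bY_{ij}).
\]
It is convex for every increasing link. For the logistic link it equals the negative log-likelihood up to an additive constant. With $C_0$ from Lemma~\ref{deviation}, the penalized objective is
\[
F_{\bY}(\bX)=\frac{\cL_{\bY}(\bX)}{p\kappa\theta^2}+(C_0+1)\frac{\|\bX\|_*}{\theta}.
\]

For a trial rank $k$, let $m=C_1kd$, with the integer $C_1$ from Lemma~\ref{sketch}. Let $\bG_1,\dots,\bG_m$ be $d_1\times d_2$ matrices of independent uniform signs, and define the sketch $\Phi(\bX)=(\langle\bG_a,\bX\rangle)_{a\le m}$. We score a vector $\bz\in\mathbb{R}^m$ and a candidate matrix $\bZ\in\cB$ by
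\begin{align*}
f_{\bY}(\bz)&=\min_{\bX\in\cB}\Big\{F_{\bY}(\bX)+\av{\Phi(\bX)/\theta-\bz}^2\Big\},\\
g_{\bY}(\bZ)&=\min_{\bX\in\cB}\Big\{F_{\bY}(\bX)+\|\bX-\bZ\|_F^2/\theta^2\Big\}.
\end{align*}
These convex programs need not be solved exactly. We fix a deterministic solver that returns integers $J_{\bY}(\bz)$ and $S_{\bY}(\bZ)$ with
\begin{equation}\label{round}
\big|J_{\bY}(\bz)-(d/\epsilon_0)f_{\bY}(\bz)\big|\le1,\qquad
\big|S_{\bY}(\bZ)-(d/\epsilon_0)g_{\bY}(\bZ)\big|\le1.
\end{equation}
Finally, we divide the cube $Q=[-N,N]^m$ into cells of side $1/(Nd)$ and let $\Gamma$ be the set of their centers. Alg.~\ref{trial} produces one candidate, and Alg.~\ref{full} selects among a random number of candidates.

\begin{algorithm}[t]
\caption{Private sketch perturbation (one trial)}\label{trial}
\begin{algorithmic}[1]
\REQUIRE Data $\bY$; public parameters $h,\alpha,\kappa,n,\nu,\epsilon$.
\STATE Draw $k$ uniformly from $[d]$, and draw the sketch $\Phi$ of length $m=C_1kd$.
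\STATE Draw $\bz\in\Gamma$ by the random walk of Lemma~\ref{sampler}, whose stationary law is proportional to $(1+\eta)^{-J_{\bY}(\bz)}$.
\STATE Deterministically and without using $\bY$, compute $\bZ\in\cB$ that minimizes $\|\bZ\|_*/\theta+\av{\Phi(\bZ)/\theta-\bz}^2$ over $\cB$ up to additive error $1$.
\STATE Set $\widetilde S=S_{\bY}(\bZ)+H$, where $\Prob(H=j)\propto(1+\eta)^{-|j|}$ for $j\in\mathbb{Z}$.
\ENSURE The record $(\widetilde S,k,\Phi,\bz)$, which determines the candidate $\bZ$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Private completion with unknown rank}\label{full}
\begin{algorithmic}[1]
\REQUIRE Data $\bY$; public parameters $h,\alpha,\kappa,n,\nu,\epsilon$.
\STATE Draw $T$ uniformly from $\{0,1,\dots,d^2\}$. If $T=0$ or $\epsilon\le1/d$, return $\hM=\mathbf{0}$.
\STATE Run Alg.~\ref{trial} independently $T$ times.
\STATE Select the record with the smallest $\widetilde S$, breaking ties by a fixed order on $(k,\Phi,\bz)$.
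\ENSURE The candidate $\hM$ of the selected record.
\end{algorithmic}
\end{algorithm}

For running times we take $\epsilon$ to be rational. We count arithmetic operations, evaluations of $h$ and its primitive, and tosses of coins with rational bias.

\begin{theorem}\label{upper}
For every $\epsilon>0$, Alg.~\ref{full} is $\epsilon$-DP and runs in expected time polynomial in $d$ on every input. For every $\bM\in\cB$, with probability at least $1-C/d$,
\begin{equation}\label{oracle}
\frac{\|\hM-\bM\|_F^2}{d_1d_2}\le C\rho\,\big(1+r_\theta(\bM)\big),\qquad\text{where}\quad
r_\theta(\bM)=\sum_i\min\Big\{1,\frac{\sigma_i(\bM)}{\theta}\Big\}.
\end{equation}
In particular, if $\bM\in\cK_q(r)$, then with the same probability
\begin{equation}\label{schatten}
\frac{\|\hM-\bM\|_F^2}{d_1d_2}\le C\alpha^2\min\Big\{1,\frac{r\rho}{\alpha^2}\Big\}^{1-q/2}.
\end{equation}
Both bounds also hold in expectation.
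\end{theorem}
\begin{proof}
See Appendix~\ref{appA}.
\end{proof}

The bound~\eqref{schatten} is at most $Cr\rho$ at rank $r$ and at most $C\alpha\sqrt{r\rho}$ on the nuclear-norm ball. The algorithm is given neither $r$ nor $q$. By~\eqref{rho}, privacy changes the bound by only a constant factor once $\epsilon\ge\alpha\kappa$.

\subsection{Lower Bound on the Recovery Error}
The next theorem places no limit on computation and allows the set of observed entries to be public.

\begin{theorem}\label{lower}
Let $\nu=1$. Suppose that $|h'|\le\bar\kappa$ and $b\le h\le1-b$ on $[-\alpha,\alpha]$, where $b>0$, and put
\[
\underline\rho=\frac dn\left(\frac{b}{\bar\kappa^2}+\frac{\alpha}{\bar\kappa(\epsilon+\delta)}\right).
\]
Every estimator $\hM$ that is $(\epsilon,\delta)$-DP for signs satisfies
\[
\sup_{\bM\in\cK_q(r)}\E\,\frac{\|\hM-\bM\|_F^2}{d_1d_2}\ge\frac{b\,\alpha^2}{512}\min\Big\{1,\frac{r\underline\rho}{\alpha^2}\Big\}^{1-q/2}.
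\]
With $\epsilon=\infty$, the bound holds for every estimator.
\end{theorem}
\begin{proof}
See Appendix~\ref{appB}.
\end{proof}

After input perturbation, the ratings follow the link $c=\frac12+\tanh(\epsilon/2)(h-\frac12)$. This link takes values in $[b,1-b]$ and has slope at most $\bar\kappa\epsilon/2$. Applying the non-private case of Theorem~\ref{lower} to $c$ gives the second row of Table~\ref{tab}.

\subsection{The Privacy-Accuracy Trade-off}\label{tradeoff}
Let $R_q$ be the infimum, over $(\epsilon,\delta)$-DP estimators, of the supremum in Theorem~\ref{lower}.

\begin{theorem}\label{minimax}
Let $\nu=1$, and suppose that $\kappa\le h'\le\bar\kappa$ and $b\le h\le1-b$ on $[-\alpha,\alpha]$. For all $0<n\le d_1d_2$, $1\le r\le\min\{d_1,d_2\}$, $0\le q\le1$, $\epsilon>0$ and $0\le\delta<1$,
\[
R_q\asymp\alpha^2\min\left\{1,\ \frac{rd}{n}\left(\frac1{(\alpha\kappa)^2}+\frac1{\alpha\kappa(\epsilon+\delta)}\right)\right\}^{1-q/2},
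\]
with constants that depend only on $b$ and $\bar\kappa/\kappa$. The same holds under privacy for signs. Alg.~\ref{full}, run with parameter $\epsilon+\delta$, attains this rate for all $q$ and $r$ at once.
\end{theorem}
\begin{proof}
See Appendix~\ref{appC}.
\end{proof}

The constants are absolute for the logistic link and the standard Gaussian link when $\alpha\le1$. For $\delta\le\epsilon$, approximate privacy has the same rate as pure privacy.

The gain over~\cite[Theorem 1]{li} does not come at the price of a worse dependence on the link. That theorem gives a multiple of $\alpha L_{c,\alpha}\beta_{c,\alpha}\sqrt{rd/n}$, where $L_{c,\alpha}$ and $\beta_{c,\alpha}$ are the suprema of $|c'|/(c(1-c))$ and $c(1-c)/(c')^2$ on $[-\alpha,\alpha]$.\footnote{The printed bound has a further factor $\sqrt{C_{\Omega,\bY}/n}$. Its proof invokes \cite[Theorem 1]{davenport}, where the corresponding factor is $\sqrt{1+d\log(N)/n}\ge1$, and we read it in that way. Taken literally, the printed bound would contradict Theorem~\ref{lower} for $r=d_1=d_2$, $n=N$ and fixed $\epsilon$.} Take $\kappa=\inf h'$ and $\nu=1$. Then
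\[
\alpha L_{c,\alpha}\beta_{c,\alpha}\sqrt{\frac{rd}n}\ \ge\ \frac{\alpha}{\kappa\tanh(\epsilon/2)}\sqrt{\frac{rd}n},
\qquad\text{whereas}\qquad
\alpha\sqrt{r\rho}\ \le\ \frac\alpha\kappa\sqrt{1+\frac1{2\epsilon}}\,\sqrt{\frac{rd}n}.
\]

Two other error bounds are stated in~\cite{li}. The one for output perturbation contains the term $\alpha^2\log^2(d)/\epsilon^2$ and gives no information for $\epsilon\le1$. The one for objective perturbation has order $\sqrt{rd/n}+1/(\epsilon n^{1/3})$, and it cannot hold in general for a private algorithm. Indeed, for $d_1=d_2$, $n=N$, $r=\lceil\sqrt{d_1}\,\rceil$ and $\epsilon=1/\sqrt{d_1}$ it tends to zero, while the lower bound of Theorem~\ref{lower} is constant. Its proof bounds $\sum\mathbf{H}_{ij}(\bX_{ij}-\hM_{ij})$ by $2\alpha\sum\mathbf{H}_{ij}$, although the noise variables $\mathbf{H}_{ij}$ take both signs.

\section{Conclusion}\label{conclusion}
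We have determined the minimax error of one-bit matrix completion when single ratings are protected by a trusted server. For a fixed link and entry bound, privacy replaces the sample size $n$ by $n\min\{1,\epsilon+\delta\}$. One polynomial-time algorithm attains the resulting rates without knowing the rank.

Two questions remain. Our results are theoretical: the constants and the degree of the polynomial running time are large, and a practical algorithm with the same error would be valuable. In addition, our upper and lower bounds differ by factors that depend on $b$ and $\bar\kappa/\kappa$, so they do not identify the exact dependence on $\alpha$ as $\alpha\to\infty$.

\appendix
\section{Proof of Theorem~\ref{upper}}\label{appA}
From $2\alpha\kappa\le1$ and $n\le N\le d^2/4$ we obtain
\begin{equation}\label{scales}
p\kappa\theta^2=d\Big(\frac\nu\kappa+\frac\alpha\epsilon\Big)\ge\frac{\alpha d}{\epsilon_0},\qquad
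p\kappa\theta\ge\sqrt{\nu pd},\qquad \theta\ge\alpha,\qquad
\rho\ge\frac{8\alpha^2}{d}\Big(2+\frac1\epsilon\Big).
\end{equation}
If $\epsilon\le1/d$, the output $\mathbf{0}$ is private and has mean squared error at most $\alpha^2\le\rho$, so the theorem holds. From now on $\epsilon>1/d$, and hence $1/(d+2)\le\epsilon_0\le1/2$.

For $|x|\le\alpha$ we have $|\ell(x,\pm1)|\le\alpha$, $\ell(x,0)=0$ and $\ell(x,-1)-\ell(x,1)=x$. Changing one entry of $\bY$ therefore changes $\cL_{\bY}$ by at most $\alpha$ on $\cB$. By~\eqref{scales}, it changes $F_{\bY}$, $f_{\bY}$ and $g_{\bY}$ by at most $\epsilon_0/d$. By~\eqref{round},
\begin{equation}\label{sens}
|J_{\bY}-J_{\bY'}|\le3\quad\text{and}\quad|S_{\bY}-S_{\bY'}|\le3\qquad\text{if $\bY$ and $\bY'$ differ in one entry.}
\end{equation}
We drop the subscript $\bY$ when the data are fixed.

\subsection{Growth of the Objective}
Throughout, $\zeta_j$ and $\zeta_{ij}$ are independent uniform signs. We use two classical inequalities.
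\begin{itemize}
\item \emph{Grothendieck's inequality}~\cite{pisier}. For a real matrix $\bA$ and Euclidean unit vectors $\mathbf{u}_i,\mathbf{v}_j$, we have $\sum\bA_{ij}\langle\mathbf{u}_i,\mathbf{v}_j\rangle\le2\max\bx^\top\bA\by$, where the maximum is over sign vectors $\bx,\by$.
\item \emph{The contraction inequality}~\cite[proof of Theorem 4.12]{ledoux}. If $\psi$ is convex and nondecreasing, the $\varphi_j$ are $1$-Lipschitz with $\varphi_j(0)=0$, and $\mathcal{T}$ is a bounded set of vectors $(t_0,t_1,\dots,t_l)$, then
\[
\E\,\psi\Big(\sup_{\mathcal{T}}\Big\{t_0+\sum_{j\ge1}\zeta_j\varphi_j(t_j)\Big\}\Big)\le
\E\,\psi\Big(\sup_{\mathcal{T}}\Big\{t_0+\sum_{j\ge1}\zeta_jt_j\Big\}\Big).
\]
\end{itemize}

\begin{lemma}\label{noise}
Let $\bE_{ij}=\zeta_{ij}|\bY_{ij}|$ and $\bar p=\max p_{ij}$. With probability at least $1-C/d^2$, every matrix $\bA$ satisfies
\[
\langle\bE,\bA\rangle\le C\big(\sqrt{\bar pd}\,\|\bA\|_*+d\,\|\bA\|_\infty\big).
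\]
\end{lemma}
\begin{proof}
Pad all matrices with zeros to size $d\times d$. Let $V=\{\bx\in\mathbb{R}^d:\|\bx\|_2\le1,\ \|\bx\|_\infty\le\sqrt{\bar p}\}$ and $B_s=s^{3/4}d^{1/4}$. We first show that the following two events hold with probability at least $1-C/d^2$.
\begin{enumerate}
\item[i)] Every set of at most $1/\bar p$ rows, and every set of at most $1/\bar p$ columns, contains at most $5d$ nonzero entries of $\bE$.
\item[ii)] For all $s\in[d]$ and all $\bx\in V$, $\by\in[-1,1]^d$ with at most $s$ nonzero coordinates each, both $\bx^\top\bE\by$ and $\by^\top\bE\bx$ are at most $C\sqrt{\bar p}\,B_s$.
\end{enumerate}
Each count in i) has mean at most $d$, so it exceeds $5d$ with probability at most $e^{(e-1)d-5d}$. A union bound over at most $2^{d+1}$ sets gives the claim.

For ii), fix two supports of size $s$. By convexity we may take $\by$ to be a sign vector on its support. The vectors of $V$ with the other support form a symmetric convex body. At the cost of a factor $2$, we may take $\bx$ in a $1/2$-net of this body in its own norm, which has at most $5^s$ points. This leaves at most $2\binom ds^2 10^s\le e^{CB_s}$ sums, because $\log(ed/s)\le4(d/s)^{1/4}$. Each sum has independent centered terms bounded by $\sqrt{\bar p}$, and its variance is at most $\bar ps\le\bar pB_s$. By Bernstein's inequality, it exceeds $u\sqrt{\bar p}\,B_s$ with probability at most $e^{-uB_s}$ for $u\ge6$. For a large constant $u$, the total failure probability is at most $de^{-d^{1/4}}\le C/d^2$.

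Assume i) and ii), and let $\bx,\by\in V$. Order the coordinates of $\bx$ by decreasing absolute value, and let $\bx^{(a)}$ keep those whose position lies in $[2^a,2^{a+1})$. Then $\|\bx^{(a)}\|_\infty\le2^{-a/2}$. Define $\by^{(a)}$ in the same way. We have
\[
\bx^\top\bE\by=\sum_a\Big(\sum_{a'\le a}\bx^{(a')}\Big)^{\!\top}\bE\,\by^{(a)}+\sum_a(\bx^{(a)})^\top\bE\Big(\sum_{a'<a}\by^{(a')}\Big).
\]
The inner sums lie in $V$. Applying ii) with $s=\min\{d,2^{a+1}\}$ gives
\begin{equation}\label{flat}
\bx^\top\bE\by\le C\sqrt{\bar p}\sum_{a\ge0:\,2^a\le d}2^{-a/2}\,2^{3a/4}d^{1/4}\le C\sqrt{\bar pd}.
\end{equation}

By homogeneity we may assume $\|\bA\|_*=1$. The singular value decomposition gives $\bA_{ij}=\langle\mathbf{u}_i,\mathbf{v}_j\rangle$ with $\sum_i\|\mathbf{u}_i\|_2^2=\sum_j\|\mathbf{v}_j\|_2^2=1$. At most $1/\bar p$ rows have $\|\mathbf{u}_i\|_2>\sqrt{\bar p}$, and the same holds for columns. By i), these rows and columns contribute at most $10d\|\bA\|_\infty$ to $\langle\bE,\bA\rangle$. On the remaining submatrix, apply Grothendieck's inequality to the entries $\bE_{ij}\|\mathbf{u}_i\|_2\|\mathbf{v}_j\|_2$. It bounds their contribution by $2\sup_{\bx,\by\in V}\bx^\top\bE\by$, and~\eqref{flat} completes the proof.
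\end{proof}

\begin{lemma}\label{deviation}
There is an absolute constant $C_0$ such that, with probability at least $1-C/d$, every $\bX\in\cB$ satisfies
\[
\cL(\bX)-\cL(\bM)\ge\frac{p\kappa}2\|\bX-\bM\|_F^2-C_0\big(\sqrt{\nu pd}\,\|\bX-\bM\|_*+\alpha d\big).
\]
\end{lemma}
\begin{proof}
Let $\phi_{ij}(\bX)=\ell(\bX_{ij},\bY_{ij})-\ell(\bM_{ij},\bY_{ij})$. Then
\begin{equation}\label{mean}
\E\,\phi_{ij}(\bX)=p_{ij}\int_{\bM_{ij}}^{\bX_{ij}}\big(h(t)-h(\bM_{ij})\big)\,\mathrm{d}t\ge\frac{p\kappa}2(\bX_{ij}-\bM_{ij})^2.
\end{equation}
With the constant $C$ of Lemma~\ref{noise}, put $P(\bX)=2C(\sqrt{\nu pd}\,\|\bX-\bM\|_*+2\alpha d)$ and
\[
W=\sup_{\bX\in\cB}\Big\{\sum_{i,j}\big(\E\,\phi_{ij}(\bX)-\phi_{ij}(\bX)\big)-P(\bX)\Big\}.
\]
Given $\bY$, each $\phi_{ij}$ is a $1$-Lipschitz function of $|\bY_{ij}|(\bX_{ij}-\bM_{ij})$ that vanishes at zero. We symmetrize with an independent copy of $\bY$, and then apply the contraction inequality with $\psi(t)=t_+$ and $t_0=-P(\bX)$. This gives
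\[
\E W_+\le\E\Big(\sup_{\bX\in\cB}\Big\{2\sum_{i,j}\zeta_{ij}\phi_{ij}(\bX)-P(\bX)\Big\}\Big)_+
\le\E\Big(\sup_{\bX\in\cB}\big\{2\langle\bE,\bX-\bM\rangle-P(\bX)\big\}\Big)_+.
\]
The last supremum is at most $0$ on the event of Lemma~\ref{noise}, and it is always at most $4\alpha N\le\alpha d^2$. Hence $\E W_+\le C\alpha$ and $\Prob(W>\alpha d)\le C/d$. Together with~\eqref{mean}, this proves the lemma.
\end{proof}

For the rest of this appendix, let $k^\star=\max\{1,\lceil r_\theta(\bM)\rceil\}$, which lies in $[d]$.

\begin{lemma}\label{growth}
For every $\bX\in\cB$, the matrix $\bDel=(\bX-\bM)/\theta$ satisfies
\begin{equation}\label{nuc}
\frac{\|\bX\|_*-\|\bM\|_*}{\theta}\ge\|\bDel\|_*-3\sqrt{k^\star}\,\|\bDel\|_F-2k^\star.
\end{equation}
On the event of Lemma~\ref{deviation}, it also satisfies
\begin{equation}\label{grow}
F(\bX)-F(\bM)\ge\tfrac14\|\bDel\|_F^2+\|\bDel\|_*-Ck^\star.
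\end{equation}
\end{lemma}
\begin{proof}
We use the usual decomposition for the nuclear norm (see, e.g.,~\cite{nw}). Write $\bM/\theta=\bA+\bA'$, where $\bA$ keeps the singular values larger than $1$. Then $\operatorname{rank}\bA\le k^\star$ and $\|\bA'\|_*\le k^\star$. Let $\bDel''$ be obtained by projecting $\bDel$ on both sides onto the orthogonal complements of the column and row spaces of $\bA$, and let $\bDel'=\bDel-\bDel''$. Then $\|\bA+\bDel''\|_*=\|\bA\|_*+\|\bDel''\|_*$, so
\[
\frac{\|\bX\|_*}{\theta}\ge\|\bA\|_*+\|\bDel''\|_*-\|\bDel'\|_*-\|\bA'\|_*
\ge\frac{\|\bM\|_*}{\theta}+\|\bDel\|_*-2\|\bDel'\|_*-2\|\bA'\|_*.
\]
Since $\operatorname{rank}\bDel'\le2k^\star$ and $\|\bDel'\|_F\le\|\bDel\|_F$, we have $\|\bDel'\|_*\le\sqrt{2k^\star}\|\bDel\|_F$. This proves~\eqref{nuc}.

By Lemma~\ref{deviation} and~\eqref{scales},
\[
\frac{\cL(\bX)-\cL(\bM)}{p\kappa\theta^2}\ge\tfrac12\|\bDel\|_F^2-C_0\|\bDel\|_*-C_0.
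\]
Add $C_0+1$ times~\eqref{nuc}, and use $3(C_0+1)\sqrt{k^\star}\|\bDel\|_F\le\frac14\|\bDel\|_F^2+9(C_0+1)^2k^\star$. This gives~\eqref{grow}.
\end{proof}

\subsection{Sketching and Sampling}
The two lemmas in this subsection are versions of standard results from low-rank recovery and log-concave sampling; compare~\cite{ak,bst,css}. We prove them in the form that we need.

\begin{lemma}\label{sketch}
If $m=C_1kd$ for a large enough integer $C_1$, then with probability at least $1/2$ every matrix $\bA$ satisfies
\begin{equation}\label{inj}
\|\bA\|_F\le2\av{\Phi(\bA)}+\frac{\|\bA\|_*}{6\sqrt k}.
\end{equation}
\end{lemma}
\begin{proof}
Khintchine's inequality gives $\E\av{\Phi(\bA)}\ge\|\bA\|_F/2$. Let $W\ge0$ be the supremum of $\E\av{\Phi(\bA)}-\av{\Phi(\bA)}$ over $\|\bA\|_*\le1$. By symmetrization and contraction,
\[
\E W\le2\,\E\Big\|\frac1m\sum_a\zeta_a\bG_a\Big\|_{\mathrm{op}}\le C\sqrt{d/m}.
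\]
The last step uses that a $d_1\times d_2$ matrix with independent centered entries of sub-Gaussian norm at most $v$ has expected operator norm at most $Cv\sqrt d$~\cite[Theorem 4.4.5]{vershynin}. For large $C_1$, Markov's inequality gives $W\le1/(12\sqrt k)$ with probability at least $1/2$. Then~\eqref{inj} follows by homogeneity.
\end{proof}

\begin{lemma}\label{sampler}
Fix $k$ and $\Phi$. There is an $8\eta$-DP random walk on $\Gamma$, with a number of steps that is polynomial in $d$ and independent of $\bY$, whose endpoint $\bz$ satisfies $f(\bz)\le\min_Qf+Ck$ with probability at least $1/2$. Only the endpoint is released.
\end{lemma}
\begin{proof}
The function $f$ is convex, since it is a partial minimum of a jointly convex function. For $\bX\in\cB$ we have $\Phi(\bX)/\theta\in Q$, because $\theta\ge\alpha$. Hence $f$ is $4N$-Lipschitz on $Q$ in the maximum norm.

Put $\gamma=(d/\epsilon_0)\log(1+\eta)\in[d/200,d/100]$. Let $\mu$ be the probability measure on $Q$ with density proportional to $e^{-\gamma f}$, and let $\pi$ be the probability measure on $\Gamma$ proportional to $(1+\eta)^{-J}$. Write $\tau=1/(Nd)$ for the side of a cell. On the closed cell centered at $\bz$, the function $\gamma f$ differs from $\gamma f(\bz)$ by at most $1/50$. By~\eqref{round}, the density of $\mu$ on this cell is therefore within a factor $2$ of $\pi(\bz)/\tau^m$.

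\medskip\noindent i) {\bf Mixing.}
The walk starts at a fixed point of $\Gamma$. At each step it stays in place with probability $1/2$. Otherwise it proposes one of the $2m$ adjacent lattice points $\bz'$ uniformly, and if $\bz'\in\Gamma$ it moves there with probability $\min\{1,(1+\eta)^{J(\bz)-J(\bz')}\}$. It is reversible with respect to $\pi$, and the flow along an edge is $\min\{\pi(\bz),\pi(\bz')\}/(4m)$.

The isoperimetric inequality of~\cite{ls} states that if a convex body of diameter $D$ carries a log-concave probability measure $\mu$ and is partitioned into measurable sets $U_1,U_2,U_3$, then
\[
\mu(U_3)\ge\frac{2\operatorname{dist}(U_1,U_2)}{D}\min\{\mu(U_1),\mu(U_2)\}.
\]
Here $D=2N\sqrt m$. Let $U$ be a union of cells with $\pi(U)\le1/2$. Take $U_1=U$, and let $U_3$ be a layer around $U$ whose width tends to zero. It follows that the integral of the density over the faces between $U$ and $Q\setminus U$ is at least $\pi(U)/D$. The face between the cells of $\bz$ and $\bz'$ contributes at most $2\min\{\pi(\bz),\pi(\bz')\}/\tau$. The flow out of $U$ is thus at least $\chi\,\pi(U)$ with $\chi=\tau/(8mD)$; that is, the conductance is at least $\chi$.

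For a lazy reversible chain of conductance at least $\chi$, the law $\pi_t$ after $t$ steps satisfies $|\pi_t(\bz)/\pi(\bz)-1|\le(1-\chi^2/2)^t/\min\pi$ for every $\bz$~\cite{sj}. We have $\log(1/\min\pi)\le m\log(2N^2d)+8\gamma N^2+1$ for every $\bY$. A fixed polynomial number of steps therefore gives $e^{-\eta}\le\pi_t/\pi\le e^\eta$.

\medskip\noindent ii) {\bf Privacy.}
By~\eqref{sens}, changing one entry of $\bY$ changes each weight $(1+\eta)^{-J(\bz)}$, and hence their sum, by a factor of at most $e^{3\eta}$. It changes $\pi(\bz)$ by a factor of at most $e^{6\eta}$, and $\pi_t(\bz)$ by a factor of at most $e^{8\eta}$.

\medskip\noindent iii) {\bf Accuracy.}
Let $\bz_0$ minimize $f$ on $Q$, and put $u=\gamma(f-f(\bz_0))$. Convexity gives $u((\bz+\bz_0)/2)\le u(\bz)/2$. A change of variables then gives $\int_Qe^{-u/2}\le2^m\int_Qe^{-u}$, that is, $\E_\mu e^{u/2}\le2^m$. Since $m\ge2$, we get $\mu(u>4m)\le(2/e^2)^m<1/10$. If $u>4m+1$ at the center of a cell, then $u>4m$ on the whole cell. Hence $\pi_t(u>4m+1)\le2e^\eta/10<1/2$. Finally, $(4m+1)/\gamma\le Ck$.
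\end{proof}

\subsection{Completing the Proof}
\begin{proof}[Proof of Theorem~\ref{upper}]
We prove privacy first, then the two accuracy steps, and then the remaining claims.

\medskip\noindent i) {\bf Privacy.}
Steps 1 and 3 of Alg.~\ref{trial} do not use the data. Step 2 is $8\eta$-DP by Lemma~\ref{sampler}, and Step 4 is $3\eta$-DP by~\eqref{sens}. One record is thus $\epsilon_1$-DP with $\epsilon_1=11\eta$.

We now follow~\cite{lt,ps,cohen}. The possible records form a countable set, which is totally ordered by the selection rule. Fix a record $o$. Let $x$ be the probability that a trial returns a record preceding $o$, and let $y$ be the probability that it returns $o$. Put $T_0=d^2$. The uniform law of $T$ is the mixture of the binomial laws $\mathrm{Bin}(T_0,u)$ over uniform $u\in[0,1]$. So $o$ is selected with probability
\[
\int_0^1\!\big[(1-ux)^{T_0}-(1-u(x+y))^{T_0}\big]\mathrm{d}u
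=\int_0^1\!\!\int_0^1T_0\,uy\,\big(1-u(x+vy)\big)^{T_0-1}\mathrm{d}v\,\mathrm{d}u.
\]
For a neighboring input, the corresponding probabilities satisfy $y'\ge e^{-\epsilon_1}y$ and $x'+vy'\le e^{\epsilon_1}(x+vy)$. In its double integral, restrict the outer variable to $[0,e^{-\epsilon_1}]$ and write it as $e^{-\epsilon_1}u$. The result is at least $e^{-3\epsilon_1}$ times the integral above. The event $T=0$ does not depend on the data. Since $3\epsilon_1\le\epsilon$, Alg.~\ref{full} is $\epsilon$-DP.

\medskip\noindent ii) {\bf Accuracy of a good trial.}
Fix $\bY$ in the event of Lemma~\ref{deviation}. Call a trial \emph{good} if $k=k^\star$ and the accuracy conclusions of Lemmas~\ref{sketch} and~\ref{sampler} hold. Each trial is good with probability at least $1/(4d)$.

Consider a good trial. Let $\bX$ attain the minimum that defines $f(\bz)$, and put $\bDel=(\bX-\bM)/\theta$. Since $\min_Qf\le f(\Phi(\bM)/\theta)\le F(\bM)$, we have $f(\bz)\le F(\bM)+Ck$. By~\eqref{grow},
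\begin{equation}\label{witness}
\tfrac14\|\bDel\|_F^2+\|\bDel\|_*+\av{\Phi(\bX)/\theta-\bz}^2\le Ck.
\end{equation}
Put $\bD=(\bZ-\bM)/\theta$ and $a=\av{\Phi(\bZ)/\theta-\bz}$. The matrix $\bX$ is feasible in Step 3, so~\eqref{witness} gives
\[
\frac{\|\bZ\|_*}\theta+a^2\le\frac{\|\bX\|_*}\theta+\av{\Phi(\bX)/\theta-\bz}^2+1\le\frac{\|\bM\|_*}\theta+Ck.
\]
Applying~\eqref{nuc} to $\bZ$, we obtain
\begin{equation}\label{cone}
\|\bD\|_*+a^2\le3\sqrt k\,\|\bD\|_F+Ck.
\end{equation}
By~\eqref{witness}, $\av{\Phi(\bD-\bDel)}\le a+C\sqrt k$. We apply~\eqref{inj} to $\bD-\bDel$, and then use~\eqref{witness}, the inequality $2a\le a^2/(6\sqrt k)+6\sqrt k$, and~\eqref{cone}:
\[
\|\bD\|_F\le2a+\frac{\|\bD\|_*}{6\sqrt k}+C\sqrt k
\le\frac{a^2+\|\bD\|_*}{6\sqrt k}+C\sqrt k
\le\frac12\|\bD\|_F+C\sqrt k.
\]
The candidate of a good trial therefore satisfies $\|\bZ-\bM\|_F^2\le Ck^\star\theta^2$.

\medskip\noindent iii) {\bf Accuracy of the selected trial.}
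Every $\bZ\in\cB$ satisfies
\begin{equation}\label{sandwich}
\frac{\|\bZ-\bM\|_F^2}{5\theta^2}-Ck^\star\le g(\bZ)-F(\bM)\le\frac{\|\bZ-\bM\|_F^2}{\theta^2}.
\end{equation}
For the upper bound, take $\bX=\bM$ in the definition of $g$. The lower bound follows from~\eqref{grow} and the inequality $\frac14\|\bDel\|_F^2+\|\bDel-\bD\|_F^2\ge\frac15\|\bD\|_F^2$, which holds for all $\bDel$ and $\bD$.

The probability that no trial is good, including the case $T=0$, is at most
\[
\frac1{d^2+1}\sum_{j\ge0}\Big(1-\frac1{4d}\Big)^j\le\frac4d.
\]
The probability that some trial has $|H|>d/\epsilon_0$ is at most $2d^2e^{-d/200}\le C/d$. Outside these two events, $(\epsilon_0/d)\widetilde S$ is within $2$ of $g(\bZ)$ in every trial. Comparing the selected trial with a good one, and using ii) and the upper bound in~\eqref{sandwich}, we get $g(\hM)\le F(\bM)+Ck^\star$. The lower bound in~\eqref{sandwich} now gives $\|\hM-\bM\|_F^2\le Ck^\star\theta^2$, which is~\eqref{oracle}.

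\medskip\noindent iv) {\bf Expectation and Schatten balls.}
Since $\hM\in\cB$, the mean squared error never exceeds $4\alpha^2$. By~\eqref{scales}, the failure event adds at most $C\alpha^2/d\le C\rho$ to its expectation. So~\eqref{oracle} holds in expectation.

Let $\bM\in\cK_q(r)$ and $t=r\rho/\alpha^2$. If $t>1$, then~\eqref{schatten} follows from the bound $4\alpha^2$. If $t\le1$, the inequality $\min\{1,x\}\le x^q$ gives $1+r_\theta(\bM)\le2rt^{-q/2}$. Since $\rho rt^{-q/2}=\alpha^2t^{1-q/2}$, \eqref{schatten} follows from~\eqref{oracle}.

\medskip\noindent v) {\bf Running time.}
In the variable $\bX/\alpha$, each of the three convex programs has domain $[-1,1]^N$. By~\eqref{scales}, their Lipschitz constants are polynomial in $d$. Additive accuracy $\epsilon_0/(2d)\ge1/(2d(d+2))$ suffices for~\eqref{round} and for Step 3, and the projected subgradient method reaches it in polynomial time. There are at most $d^2$ trials, each with polynomially many steps of the walk. The noise $H$ is a difference of two geometric variables and takes $O(1/\eta)$ coin tosses in expectation.
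\end{proof}

\section{Proof of Theorem~\ref{lower}}\label{appB}
\begin{proof}
By transposing, assume $d_1\le d_2$. Define
\[
w_0=\frac1p\max\Big\{\frac{b}{16\alpha^2\bar\kappa^2},\ \frac1{4\alpha\bar\kappa(\epsilon+\delta)}\Big\},\qquad
w=\max\big\{1,\lfloor\min\{w_0,d_1/r\}\rfloor\big\},
\]
and put $u=rw/d_1\le1$ and $k=\lfloor ru^{-q/2}\rfloor\ge1$. Since $1/(pd_1)=d_2/n\ge d/(2n)$, we have $w_0/d_1\ge\underline\rho/(64\alpha^2)$. Therefore
\begin{equation}\label{sizes}
u\ge\frac1{128}\min\Big\{1,\frac{r\underline\rho}{\alpha^2}\Big\},\qquad
\frac12u^{1-q/2}\le\frac{kw}{d_1}\le1.
\end{equation}

\medskip\noindent i) {\bf The family of matrices.}
Divide the first $kw$ rows into $k$ groups of $w$ rows. A \emph{block} is the intersection of a group with a column. Let $\bM$ be constant on each of the $kd_2$ blocks, with independent values uniform on $\{-\alpha,\alpha\}$, and let it be zero elsewhere. Then $\operatorname{rank}\bM\le k$ and $\|\bM\|_F^2=\alpha^2kwd_2$. By H\"older's inequality,
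\[
\sum_i\sigma_i(\bM)^q\le k^{1-q/2}\|\bM\|_F^q=k(\alpha^2wd_2)^{q/2}\le r(\alpha^2N/r)^{q/2},
\]
so $\bM\in\cK_q(r)$.

\medskip\noindent ii) {\bf The sign of a block is hidden.}
Take two matrices of the family that differ on one block. Let $v$ be the total variation distance between the two laws of $\hM$. On this block, the two probabilities of a positive rating differ by at most $2\alpha\bar\kappa$. The Kullback--Leibler divergence between the two laws of $\bY$ is thus at most $wp(2\alpha\bar\kappa)^2/(b(1-b))$. Since $b\le1/2$, Pinsker's inequality gives
\begin{equation}\label{tv1}
v\le2\alpha\bar\kappa\sqrt{wp/b}.
\end{equation}
Next, couple the two data matrices so that they have the same observed set, agree outside the block, and differ in at most $2wp\alpha\bar\kappa$ signs in expectation. By privacy, flipping one sign changes the law of the output by at most $1-e^{-\epsilon}+\delta\le\epsilon+\delta$ in total variation. The triangle inequality, averaged over the coupling, gives
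\begin{equation}\label{tv2}
v\le2wp\alpha\bar\kappa(\epsilon+\delta).
\end{equation}
If $w\le w_0$, then~\eqref{tv1} or~\eqref{tv2} gives $v\le1/2$. Otherwise $w=1$, and $v\le|h(\alpha)-h(-\alpha)|\le1-2b$. In both cases $v\le1-b$.

\medskip\noindent iii) {\bf Summing over the blocks.}
Guess the sign of each block by the sign of the average of $\hM$ over it. By ii), the guess is wrong with probability at least $b/2$, conditionally on the other blocks. A wrong guess implies a squared error of at least $w\alpha^2$ on the block. The risk, averaged over the family, is therefore at least
\[
\frac{kd_2\cdot w\alpha^2}{d_1d_2}\cdot\frac b2=\frac{b\alpha^2}{2}\cdot\frac{kw}{d_1}.
\]
The theorem follows from~\eqref{sizes}.
\end{proof}

\section{Proof of Theorem~\ref{minimax}}\label{appC}
\begin{proof}
If two probabilities satisfy $x\le e^{\epsilon+\delta}y$, then $x\le e^\epsilon y+(1-e^{-\delta})x\le e^\epsilon y+\delta$. Hence every $(\epsilon+\delta)$-DP algorithm is $(\epsilon,\delta)$-DP. Let $\rho$ be given by~\eqref{rho} with $\epsilon+\delta$ in place of $\epsilon$. The upper bound is then~\eqref{schatten} in expectation. The lower bound follows from Theorem~\ref{lower}, because $\underline\rho\ge b(\kappa/\bar\kappa)^2\rho$. Since privacy implies privacy for signs, both bounds hold under either notion.
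\end{proof}

\end{document}
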